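\documentclass{article}
\usepackage{amssymb,amsmath,latexsym}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent\textbf{Proof.}}{\hfill$\Box$\medskip}

\newcommand{\CTL}{\ensuremath{\mathbf{CTL}}}
\newcommand{\CTLs}{\ensuremath{\mathbf{CTL}^{*}}}
\newcommand{\ATL}{\ensuremath{\mathbf{ATL}}}
\newcommand{\ATLs}{\ensuremath{\mathbf{ATL}^{*}}}
\newcommand{\LTL}{\ensuremath{\mathbf{LTL}}}
\newcommand{\vp}{\varphi}
\newcommand{\vt}{\vartheta}
\newcommand{\nx}{{\bigcirc}}
\newcommand{\un}{\,\mathcal{U}\,}
\newcommand{\AX}{\forall\nx}
\newcommand{\EX}{\exists\nx}
\newcommand{\AF}{\forall\Diamond}
\newcommand{\AG}{\forall\Box}
\newcommand{\AU}{\forall\,\mathcal{U}}
\newcommand{\EU}{\exists\,\mathcal{U}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Fr}{\mathfrak{F}}
\newcommand{\Mo}{\mathfrak{M}}
\newcommand{\Ag}{\mathbb{AG}}
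\newcommand{\ar}{\longmapsto}
\newcommand{\coal}[1]{\langle\!\langle #1\rangle\!\rangle}

\begin{document}

\title{Eliminating Variables by Substitution in\\ Branching- and
  Alternating-Time Temporal Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We show that \CTL, \CTLs, \ATL, and \ATLs\ embed into their
  single-variable fragments by substitution alone, and in linear time.
  Without the connective ``next'', such an embedding needs exactly two
  variables for \CTL\ and \CTLs, but still only one for \ATL\ and
  \ATLs\ with at least two agents. We determine this number for every
  operator fragment of \CTL. On a fixed frame of bounded in-degree,
  finitely many variables can simulate all the others if, and only if,
  the frame is non-amenable. Finally, we find the least temporal depth
  of the substitutions, up to an additive constant. It follows that
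  satisfiability of single-variable formulas of length $n$ passes from
  polynomial time to the full complexity of the logic at depth
  $\frac12\log^*n\pm O(1)$ for \CTL, \CTLs, and \ATL, and at depth
  $\frac13\log^*n\pm O(1)$ for \ATLs\ with at least two agents. The
  set of agents is fixed throughout.
\end{abstract}

\section{Introduction}

The branching-time logics \CTL\ and \CTLs\ and the alternating-time
logics \ATL\ and \ATLs\ are standard languages for specifying reactive
and multi-agent systems~\cite{AHK02,DGL16}. Checking that a
specification is consistent is expensive. Satisfiability is
EXPTIME-complete for \CTL~\cite{FL79,EH85} and \ATL~\cite{GD06}, and
2EXPTIME-complete for \CTLs~\cite{VS85,EJ99} and
\ATLs~\cite{Schewe08}. Rybakov and Shkatov~\cite{RS18} showed that
these bounds persist when only one propositional variable is allowed.

Their translations into the single-variable fragments have two stages.
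The second, which goes back to Halpern~\cite{Halpern95}, replaces each
variable by a formula saying that a certain small model is attached to
the current state. The attached states are visible to the connective
``always'', and this would spoil the translation. The first stage
hides them, by relativising every path quantifier to a fresh variable
and adding a guard. The same scheme is used in~\cite{RS18b,Ryb25}. The
resulting maps do not commute with the connectives of the logic.

In this paper, we ask when the first stage can be dropped. Call a
substitution \emph{faithful} if it preserves satisfiability of all
formulas. The \emph{rank} of a logic is the least $k$ such that some
faithful substitution takes all variables to formulas in $k$ fixed
variables. Equivalently, it is the least $k$ such that the Lindenbaum
algebra on countably many generators embeds into the one on $k$
generators. A faithful substitution cannot hide anything: the states
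that store the values of the variables must themselves behave as
states of the simulated model. We obtain the following ranks.
\begin{center}
\begin{tabular}{lc}
  logic & rank\\ \hline
  \CTL, \CTLs, \ATL, \ATLs & 1\\
  operator fragments of \CTL\ with $\AX$ & 1\\
  next-free \ATL\ and \ATLs, with at least two agents & 1\\
  next-free \CTL\ and \CTLs & 2\\
  next-free operator fragments of \CTL\ with $\AF$, $\AU$, or $\EU$ & 2\\
  the remaining operator fragments of \CTL; \LTL & $\infty$
\end{tabular}
\end{center}

The first line has a short proof. On a tree in which every state has
at least two successors, the formulas $\EX\AX p$ and $\AX\EX p$ can be
made to define any two sets of states, so one variable does the work
of two. This is a modal analogue of the example of Ornstein and
Weiss~\cite{OW87}, in which the two-letter shift over a free group
maps onto the four-letter shift. For groups, phenomena of this kind
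characterise non-amenability~\cite{Bar07,BK16}. We prove a
corresponding statement for temporal formulas: on a given frame of
bounded in-degree, finitely many variables can simulate all the others
exactly when every finite set of states has a proportionally large
boundary. This quantifies the remark in~\cite{RS18} that the method
used there needs branching.

We then ask how deeply the temporal connectives must be nested in a
faithful substitution. With unboundedly many variables, \CTL\ has its
full complexity already at depth two (see L\"uck~\cite{Luck15} for all
operator fragments). For the standard modal logics, bounding both the
depth and the number of variables makes satisfiability
easy~\cite{Halpern95}; for \LTL, see~\cite{DS02}. The closest result
to ours is due to Achilleos, Lampis, and Mitsou~\cite{ALM12}. Using an
encoding of numbers like that of Frick and Grohe~\cite{FG04}, they
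proved that the modal logic $\mathbf{K}$ is NP-hard for
single-variable formulas of depth $\log^*n+O(1)$, and their upper
bound shows that this depth is optimal up to an additive constant,
unless P${}={}$NP. We show that, for temporal logics, the \emph{full}
complexity is reached at a fraction of that depth. A level of nesting
is worth two exponentials in \CTL, \CTLs, and \ATL, and three in
\ATLs\ with at least two agents. Accordingly, single-variable
satisfiability passes from polynomial time to EXPTIME- or
2EXPTIME-completeness within a constant distance of depth
$\frac12\log^*n$, or $\frac13\log^*n$ in the last case.

Section~\ref{sec:ctl} recalls the branching-time logics and introduces
independent families of formulas. Section~\ref{sec:one} treats \CTLs\
and \CTL, Section~\ref{sec:free} their next-free fragments, and
Section~\ref{sec:depth} temporal depth. Section~\ref{sec:atl} recalls
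the alternating-time logics, and Section~\ref{sec:atlres} contains the
results about them. Section~\ref{sec:disc} discusses the scope of the
method.

\section{Branching-time temporal logics}
\label{sec:ctl}

State formulas $\vp$ and path formulas $\vt$ of \CTLs\ are given by
\[
\vp ::= p_i \mid \bot \mid (\vp\to\vp) \mid \forall\vt, \qquad
\vt ::= \vp \mid (\vt\to\vt) \mid \nx\vt \mid (\vt\un\vt).
\]
The other Boolean connectives and $\Diamond$, $\Box$, $\exists$ are
the usual abbreviations. A \emph{formula} is a state formula, unless
we say otherwise. A \emph{frame} is a pair $\Fr=(\St,\ar)$, where
$\St$ is a non-empty set of states and every state has an
$\ar$-successor. A \emph{model} is a frame with a valuation.
Satisfaction is defined as usual~\cite{DGL16}; $\forall$ ranges over
all infinite paths from the current state, and ``until'' is
non-strict. We write $\pi[i,\infty]$ for the suffix of a path $\pi$
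that starts at position $i\geqslant0$.

For $T\subseteq\{\AX,\AF,\AG,\AU,\EU\}$, the \emph{operator fragment}
$\CTL(T)$ consists of the formulas built from variables by Boolean
connectives and operators in $T$. Taking all five operators gives
\CTL. A formula is \emph{next-free} if it does not contain $\nx$. The
formulas of \LTL\ are the quantifier-free path formulas, evaluated on
the frame of natural numbers with the successor relation.

A substitution for a logic $L$ maps variables to $L$-formulas. If
$\sigma(\vp)$ is satisfiable, then so is $\vp$; we call $\sigma$
\emph{faithful} if the converse holds for every $L$-formula $\vp$. A
substitution defined on $p_1,\ldots,p_n$ only is faithful if this
holds for the formulas in those variables. The \emph{rank} of $L$ is
the least $k$ for which a faithful substitution, defined on all
variables, takes values among formulas in $p_1,\ldots,p_k$; it is
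$\infty$ if there is no such $k$. In all our logics, variable-free
formulas are equivalent to $\top$ or $\bot$, so the rank is at
least~$1$.

A family of formulas $(\beta_i)_{i\in I}$ is \emph{independent on}
$\Fr$ if, for every finite $J\subseteq I$ and all sets
$X_i\subseteq\St$, $i\in J$, some valuation on $\Fr$ makes each
$\beta_i$, $i\in J$, true at exactly the states of $X_i$. A tree is
\emph{wide} if each of its states has infinitely many successors. A
family is \emph{independent} if it is independent on every wide tree.

\begin{lemma}
  \label{lem:faithful}
  If the family $\beta_1,\beta_2,\ldots$, finite or infinite, is
  independent, then the substitution $p_i\mapsto\beta_i$ is faithful.
\end{lemma}

\begin{proof}
  Unravel a model of $\vp$, taking infinitely many copies of each
  successor. By invariance under bisimulation, $\vp$ is true at the
  root of the resulting wide tree, under a valuation $V$. Choose a
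  valuation under which $\beta_i$ defines $V(p_i)$, for each $p_i$ in
  $\vp$. It makes the image of $\vp$ true at the root.
\end{proof}

For a number $i$ with binary digits $b_1\ldots b_r$, let $w(i)$ be the
word $11\,0b_1\,0b_2\ldots0b_r$. None of these words is a suffix of
another, since a non-empty proper suffix of even length begins
with~$0$.

\begin{lemma}
  \label{lem:compose}
  The following hold for independence on any fixed frame.
  \begin{enumerate}
  \item[\rm(i)] Let $\gamma_1,\ldots,\gamma_m$ be independent formulas
    in $k$ variables. An independent family remains independent if $k$
    of its members $\beta_1,\ldots,\beta_k$ are replaced by the $m$
    formulas $\gamma_j(\beta_1,\ldots,\beta_k)$.
  \item[\rm(ii)] From $k+1$ independent formulas in $k\geqslant1$
    variables one obtains, by composition, an infinite independent
    family in $k$ variables whose $i$th member is computable in time
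    polynomial in $i$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  (i) Choose $k$ sets on which the $\gamma_j$ take the required
  values, and prescribe these sets as the values of
  $\beta_1,\ldots,\beta_k$.

  (ii) Applying (i) $k$ times to the family $p_1,\ldots,p_k$ gives
  $2k$ independent formulas. Split them into two $k$-tuples $G_0$ and
  $G_1$. For a binary word $w=w_1\ldots w_r$, let
  $G_w=G_{w_1}(\ldots G_{w_r}(p_1,\ldots,p_k)\ldots)$. By (i), a tuple
  $G_w$ in an independent family can be replaced by $G_{0w}$ and
  $G_{1w}$. Starting from the empty word, such replacements produce a
  superset of any given finite set of words none of which is a suffix
  of another. Hence the first components of the tuples $G_{w(i)}$ are
  independent. They have length $2^{O(\log i)}$.
\end{proof}

\section{Faithful substitutions for \CTLs\ and \CTL}
\label{sec:one}

Let
\[
\mathsf{M}_0=\EX\AX, \qquad \mathsf{M}_1=\AX\EX,
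\]
and let $\mathsf{M}_w=\mathsf{M}_{w_1}\ldots\mathsf{M}_{w_r}$ for a
binary word $w=w_1\ldots w_r$.

\begin{lemma}
  \label{lem:two}
  The formulas $\mathsf{M}_0p$ and $\mathsf{M}_1p$ are independent on
  every frame in which each state has at most one predecessor and at
  least two successors.
\end{lemma}

\begin{proof}
  Distinct states have disjoint sets of successors, so there is a map
  $b:\St\to\{0,1\}$ taking both values on the successors of each
  state. Let $X_0,X_1\subseteq\St$. If $s\ar t\ar u$, then $u$
  determines $t$ and $s$. Give $p$ at $u$ the truth value
  \[
  \begin{array}{llll}
    1 & \text{if } s\in X_0\cap X_1, \qquad &
    b(t) & \text{if } s\in X_0\setminus X_1,\\
    0 & \text{if } s\notin X_0\cup X_1, &
    b(u) & \text{if } s\in X_1\setminus X_0.
  \end{array}
  \]
  At the remaining states, the value is arbitrary. In each of the four
  cases, $\EX\AX p$ is true at $s$ exactly when $s\in X_0$, and
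  $\AX\EX p$ exactly when $s\in X_1$.
\end{proof}

Lemmas~\ref{lem:faithful} and~\ref{lem:two}, with the construction in
Lemma~\ref{lem:compose}(ii), yield:

\begin{theorem}
  \label{thm:one}
  The substitution $p_i\mapsto\mathsf{M}_{w(i)}p$ is faithful for
  \CTLs\ and for every $\CTL(T)$ with $\AX\in T$. These logics have
  rank $1$.
\end{theorem}

The substitution rewrites the index of a variable digit by digit, so
it is computable in linear time even when indices are written in
binary.

\begin{remark}
  \rm The translation given for \CTL\ in the arXiv version
  of~\cite{RS18} fails on some formulas with $\AU$. In the notation of
  that paper, the image of the satisfiable formula
  $\neg p_1\wedge\AX\neg p_1\wedge\AF p_1$ implies
  \[
  B_2\wedge\neg B_1\wedge\AX(B_2\to\neg B_1)\wedge\AF(B_2\wedge B_1).
  \]
  This is unsatisfiable, because $B_2$ implies $\EX\EX\AG\neg p$ and
  $B_1$ implies $\EX p$. The theorems stated in~\cite{RS18} are
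  unaffected; the embeddings they assert are supplied by
  Theorems~\ref{thm:one} and~\ref{thm:atlone}.
\end{remark}

Lemma~\ref{lem:faithful} enlarges the frame. We next ask when the
frame can be kept. For $X\subseteq\St$, let $\partial X$ be the set of
states outside $X$ that have a predecessor in $X$. A frame is
\emph{non-amenable} if, for some $\varepsilon>0$, every finite
$X\subseteq\St$ satisfies $|\partial X|\geqslant\varepsilon|X|$.

\begin{lemma}
  \label{lem:count}
  For all \CTLs-formulas $\beta_1,\ldots,\beta_n$ in $k$ variables,
  there is a constant $c$ with the following property. If $X$ and
  $\partial X$ are finite sets of states of a frame, then, as the
  valuation varies, the $\beta_i$ define at most
  $2^{k|X|}c^{|\partial X|}$ tuples of subsets of $X$.
\end{lemma}

\begin{proof}
  Let $\Phi$ be the set of all state and path subformulas of the
  $\beta_i$. The \emph{type} of a path is the set of members of $\Phi$
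  it satisfies. The \emph{record} of a state is the set of types of
  the paths from it. Let $c$ be the number of possible records. It
  suffices to show that valuations $V$ and $V'$ that agree on $X$ and
  give the same records on $\partial X$ make the same state formulas
  of $\Phi$ true at each $s\in X$.

  We use induction on formulas; only the case $\forall\vt$ needs an
  argument. Let a path $\pi$ from $s$ refute $\vt$ under $V$. If $\pi$
  stays in $X$, it refutes $\vt$ under $V'$ by the inductive
  hypothesis. Otherwise, $\pi=u\rho$, where $u$ is a finite path in
  $X$ and $\rho$ starts in $\partial X$. Take a path $\rho'$ from the
  same state whose type under $V'$ is the type of $\rho$ under $V$.
  Going backwards along $u$, we see that $u\rho'$ satisfies under $V'$
  the same subformulas of $\vt$ as $u\rho$ does under $V$. So
  $\forall\vt$ fails at $s$ under $V'$. The converse is symmetric.
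\end{proof}

\begin{theorem}
  \label{thm:ltl}
  \LTL\ has infinite rank.
\end{theorem}

\begin{proof}
  On the natural numbers, $\vt$ is equivalent to $\forall\vt$, so
  Lemma~\ref{lem:count} applies. Every valuation of
  $p_1,\ldots,p_{k+1}$ on $X=\{0,\ldots,m-1\}$ is described by a
  satisfiable formula, and $|\partial X|=1$. A faithful substitution
  with values in $k$ variables would thus give
  $2^{(k+1)m}\leqslant2^{km}c$ for all $m$.
\end{proof}

The next proof uses Hall's theorem in the way familiar from
paradoxical decompositions; compare~\cite{Bar07}.

\begin{theorem}
  \label{thm:frames}
  Let $\Fr$ be a frame of bounded in-degree. Some infinite family of
  \CTLs-formulas in finitely many variables is independent on $\Fr$
  if, and only if, $\Fr$ is non-amenable. If $\Fr$ is a non-amenable
  tree, then one variable suffices.
\end{theorem}

\begin{proof}
  If $k+1$ formulas in $k$ variables are independent on $\Fr$, then
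  Lemma~\ref{lem:count} gives $2^{|X|}\leqslant c^{|\partial X|}$
  whenever $X$ and $\partial X$ are finite. So $\Fr$ is non-amenable.

  Conversely, let $\Fr$ be non-amenable, and choose $r$ with
  $(1+\varepsilon)^r\geqslant4$. Let $R(s)$ be the set of states
  reachable from $s$ in at most $r$ steps. Since in-degrees are
  bounded, each state lies in $R(s)$ for at most $D$ states $s$, for
  some constant $D$. Let $Y(s)$ be $R(s)$ if this set is finite, and a
  $4D$-element subset of it otherwise. If the states of a finite set
  $X$ are all of the first kind, or all of the second, then
  $|\bigcup_{s\in X}Y(s)|\geqslant4|X|$. Hence
  $|\bigcup_{s\in X}Y(s)|\geqslant2|X|$ for every finite $X$. A family
  of finite sets, any $m$ of which cover at least $m$ elements, has a
  system of distinct representatives~\cite{Hall48}. So there is an
  injection $f:\St\times\{0,1\}\to\St$ with $f(s,i)\in R(s)$.

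  Join distinct states $s$ and $s'$ by an undirected edge if
  $f(s',i)\in R(s)$ for some $i$. Any $m$ states span at most $2Dm$
  edges, so each finite subgraph has a vertex of degree at most $4D$.
  By induction and compactness, the graph has a proper colouring with
  $4D+1$ colours. For each colour $c$, make a variable $o_c$ true at
  exactly the states $s$ of colour $c$, and variables $a_{c,i}$, for
  $i\in\{0,1\}$, true at exactly their images $f(s,i)$. This uses
  $l=3(4D+1)$ variables. If $s$ has colour $c$, then $f(s,i)$ is the
  only state of $R(s)$ satisfying $a_{c,i}$. Therefore,
  \[
  \bigvee_c\Bigl(o_c\wedge\bigvee_{0\leqslant j\leqslant r}
  (\EX)^j(a_{c,i}\wedge q)\Bigr)
  \]
  is true at $s$ exactly when $q$ is true at $f(s,i)$. Let $i$ range
  over $\{0,1\}$ and $q$ over $l+1$ further variables. As $f$ is
  injective, we get $2l+2$ formulas in $2l+1$ variables that are
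  independent on $\Fr$. Now apply Lemma~\ref{lem:compose}(ii).

  Finally, let $\Fr$ be a non-amenable tree. A finite path whose
  states each have one successor has a one-element boundary, so the
  lengths of such paths are bounded. Thus, for some $r$, each state
  has at least two descendants at distance exactly $r$. By
  Lemma~\ref{lem:two} for the $r$th power of $\ar$, the formulas
  $(\EX)^r(\AX)^rp$ and $(\AX)^r(\EX)^rp$ are independent on $\Fr$,
  and Lemma~\ref{lem:compose}(ii) applies again.
\end{proof}

No fixed number of variables works for all the frames in the theorem.
Replace each state of the binary tree by $2^k+1$ copies, each leading
to all copies of its successors. The frame remains non-amenable. Under
any valuation of $k$ variables, two copies of the root are bisimilar,
whereas an infinite independent family can separate all of them.

\section{Next-free fragments of \CTLs\ and \CTL}
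\label{sec:free}

We first show that two variables suffice. One of them, $p$, serves as
a clock, and the other, $q$, carries the data. Depending on which
operator is available, let $\mathsf{N}\psi$ stand for
\[
\exists\Box(p\vee\psi)\vee\exists\Box(\neg p\vee\psi)
\qquad\text{or}\qquad
\exists(p\un\psi)\vee\exists(\neg p\un\psi),
\]
where $\exists\Box$ is $\neg\AF\neg$. Suppose that $p$ changes its
value along every transition and that every state satisfying $\psi$
has a successor satisfying $\psi$. Then either version of
$\mathsf{N}\psi$ is true at the same states as $\psi\vee\EX\psi$.

Put $q^1=q$ and $q^0=\neg q$. For $j\in\{0,1\}$ and
$a\subseteq\{0,1\}$, define
\begin{align*}
  \iota_j&=\neg\mathsf{N}q^{1-j}, &
  \kappa_{j,a}&=\kappa_j\wedge\bigwedge_{i\in a}\mathsf{N}\iota_i
                \wedge\bigwedge_{i\in\{0,1\}\setminus a}\neg\mathsf{N}\iota_i,\\
  \kappa_j&=q^j\wedge\neg\iota_j, &
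  \delta_a&=(\neg\kappa_0\wedge\mathsf{N}\kappa_{0,a})\vee
            (\neg\kappa_1\wedge\mathsf{N}\kappa_{1,a}).
\end{align*}

\begin{lemma}
  \label{lem:three}
  The three formulas $\delta_a$ with $a\ne\varnothing$ are
  independent.
\end{lemma}

\begin{proof}
  Let sets $X_a$, for $a\ne\varnothing$, of states of a wide tree be
  given, and put $X_\varnothing=\St$. We colour the tree with colours
  $I_j$ and $B_{j,a}$, starting arbitrarily at the root. The colours
  used on the successors of a state $s$ are exactly the following:
  \begin{itemize}
  \item if $s$ has colour $I_j$: the colour $I_j$ and all $B_{j,a}$
    with $s\in X_a$;
  \item if $s$ has colour $B_{j,b}$: the colour $B_{j,b}$, all $I_i$
    with $i\in b$, and all $B_{1-j,a}$ with $s\in X_a$.
  \end{itemize}
  Make $p$ true at the states of even depth, and $q$ at the states of
  colours $I_1$ and $B_{1,a}$. Every state has a successor of its own
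  colour, so $\mathsf{N}\psi$ means $\psi\vee\EX\psi$ whenever $\psi$
  defines a union of colour classes.

  A state of colour $B_{j,b}$ has a successor of colour
  $B_{1-j,\varnothing}$, while all successors of a state of colour
  $I_j$ satisfy $q^j$. Hence $\iota_j$ defines $I_j$, and $\kappa_j$
  defines the union of the $B_{j,a}$. It follows that $\kappa_{j,a}$
  defines $B_{j,a}$. At a state $s$ of colour $I_j$, the formula
  $\delta_a$ thus says that some successor has colour $B_{0,a}$ or
  $B_{1,a}$. At a state $s$ of colour $B_{j,b}$, it says that some
  successor has colour $B_{1-j,a}$. In both cases, this is equivalent
  to $s\in X_a$.
\end{proof}

We now show that one variable does not suffice, even if all of
next-free \CTLs\ may be used in the substitution. For formulas
$\alpha_0,\alpha_1,\alpha_2$, with indices read modulo $3$, let
\[
\vp_K(\alpha_0,\alpha_1,\alpha_2)=
\AF(\alpha_0\wedge\AF(\alpha_1\wedge\ldots\AF\alpha_K)\ldots).
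\]
We use two standard facts about a next-free \LTL-formula $\vt$ (see,
e.g.,~\cite{KS05}). First, its truth value on an infinite word does
not change when a letter is repeated. Second, there is a number $e$
such that, for every finite word $v$ and infinite word $w$, it has the
same truth value on all the words $v^jw$ with $j\geqslant e$. We apply
them to path formulas, viewed as \LTL-formulas over their maximal
state subformulas. In the inductions below, $\exists$ is taken as
primitive.

\begin{lemma}
  \label{lem:changes}
  For every next-free formula $\psi$ in the variable $p$, there is a
  bound on the number of times $\psi$ can change its truth value along
  a finite path on which $p$ is constant.
\end{lemma}

\begin{proof}
  By induction on $\psi$; the Boolean cases are clear. For
  $\exists\vt$, split the path into boundedly many intervals on which
  the maximal state subformulas of $\vt$ are constant. By the first
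  fact, if $\exists\vt$ is true at a state of an interval, it is true
  at the earlier states of that interval. So it changes its value at
  most once within each interval.
\end{proof}

\begin{lemma}
  \label{lem:cycle}
  If $\alpha_0,\alpha_1,\alpha_2$ are pairwise inconsistent next-free
  \CTLs-formulas in the variable $p$, then
  $\vp_K(\alpha_0,\alpha_1,\alpha_2)$ is unsatisfiable for some $K$.
\end{lemma}

\begin{proof}
  Suppose that $\vp_K(\alpha_0,\alpha_1,\alpha_2)$ is true at the root
  of a tree. Define a counter $h$ on the tree, equal to $0$ at the
  root: if $s\ar t$, then $h(t)=h(s)+1$ when $t$ satisfies
  $\alpha_{h(s)+1}$, and $h(t)=h(s)$ otherwise. Every path from the
  root meets $\alpha_0,\ldots,\alpha_K$ at strictly increasing
  positions, so $h$ reaches $K$ on it. Consecutive increments of $h$
  occur at states satisfying different $\alpha_i$. By
  Lemma~\ref{lem:changes}, there is thus a constant $c$, depending
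  only on the $\alpha_i$, such that $p$ changes its value on every
  finite path along which $h$ grows by $c$.

  If $h(t)+m\leqslant K$, let $Z(t,m)$ be the set of states $u$
  reachable from $t$, including $t$, with $h(u)\leqslant h(t)+m$. We
  call it a \emph{zone of height} $m$. A formula is \emph{flat} on a
  set if it has the same truth value at any two states of the set that
  agree on $p$.

  \smallskip\noindent\emph{Claim.} For every finite set $\Psi$ of
  next-free formulas in $p$ and every $m$, there is a number $m'$,
  independent of $K$ and of the model, such that every zone of height
  $m'$ contains a zone of height $m$ on which all members of $\Psi$
  are flat.\smallskip

  Flatness passes to subsets, so the claim for a set follows by
  iterating the claims for its members. For a single formula, we use
  induction, in which only the case $\exists\vt$ is not immediate. Let
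  $e$ be the number given for $\vt$ by the second fact. By the
  inductive hypothesis, we may pass to a zone $Z=Z(t,3m+2ec)$ on which
  the maximal state subformulas of $\vt$ are flat. We show that
  \begin{itemize}
  \item[$(*)$] if $u,v\in Z(t,3m)$ agree on $p$, $v$ is reachable from
    $u$, and $v$ satisfies $\exists\vt$, then so does $u$.
  \end{itemize}
  Let $x$ be the vector of truth values of the maximal state
  subformulas of $\vt$ at the states of $Z$ that agree with $v$ on
  $p$, and $y$ the vector at the other states of $Z$. Take a path from
  $v$ satisfying $\vt$. While it is in $Z$, the counter grows by at
  least $2ec$, so $p$ changes at least $2e$ times. The word of vectors
  along this path is therefore obtained from a word $(xy)^ew$ by
  repeating letters. The path from $u$ to $v$ lies in $Z$ and its ends
  agree on $p$. Prefixing it gives a word obtained from $(xy)^jw$, for
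  some $j\geqslant e$, by repeating letters. This word satisfies
  $\vt$, which proves $(*)$.

  If $\exists\vt$ is not flat on $Z(t,m)$, it is false at some
  $t_1\in Z(t,m)$. By $(*)$, it is false at all states of $Z(t,3m)$
  that are reachable from $t_1$ and agree with $t_1$ on $p$. If it is
  not flat on $Z(t_1,m)$ either, it must be false at some
  $t_2\in Z(t_1,m)$ that disagrees with $t_1$ on $p$. By $(*)$ again,
  it is then false throughout $Z(t_2,m)\subseteq Z(t,3m)$. This proves
  the claim.

  Now let $K$ be the number $m'$ for
  $\Psi=\{\alpha_0,\alpha_1,\alpha_2\}$ and $m=3$. The zone of height
  $K$ at the root contains a zone of height $3$ on which the
  $\alpha_i$ are flat. In that zone, $h$ is incremented three times in
  succession, so each $\alpha_i$ is true somewhere in it. Two of the
  three witnesses agree on $p$, which contradicts pairwise
  inconsistency.
\end{proof}

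\begin{theorem}
  \label{thm:class}
  The next-free fragment of \CTLs\ has rank $2$. The rank of $\CTL(T)$
  is $1$ if $\AX\in T$, is $\infty$ if $T\subseteq\{\AG\}$, and is $2$
  in all other cases.
\end{theorem}

\begin{proof}
  The case $\AX\in T$ is Theorem~\ref{thm:one}. Assume
  $\AX\notin T$. Since $\AU$ defines $\AF$, the upper bounds follow
  from Lemmas~\ref{lem:three}, \ref{lem:compose},
  and~\ref{lem:faithful}.

  Let $\alpha_0=p_1$, $\alpha_1=\neg p_1\wedge p_2$, and
  $\alpha_2=\neg p_1\wedge\neg p_2$. All the formulas
  $\vp_K(\alpha_0,\alpha_1,\alpha_2)$ are satisfiable on a cycle of
  three states. By Lemma~\ref{lem:cycle}, every next-free
  single-variable substitution makes one of them unsatisfiable. This
  gives the lower bound whenever $\AF$ is available.

  For the other fragments, recall that satisfiable \CTL-formulas have
  finite models~\cite{EH85}. By passing to a terminal strongly
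  connected component, we see that a satisfiable formula $\AG\psi$ has
  a strongly connected model.

  Let $\EU\in T\subseteq\{\AG,\EU\}$; note that $\EU$ defines $\AG$.
  In a strongly connected model, if $\psi$ and $\chi$ are flat, then
  $\exists(\psi\un\chi)$ is false everywhere when $\chi$ is, and
  otherwise defines the same set as $\psi\vee\chi$ (take a shortest
  path to $\chi$). So all single-variable formulas of $\CTL(T)$ are
  flat there. Consequently, the satisfiable formula
  $\AG\bigwedge_{i<3}\exists\Diamond\alpha_i$ has no satisfiable
  single-variable instance in $\CTL(T)$.

  Let $T=\{\AG\}$. In a strongly connected model, every formula
  $\AG\psi$ is constant, so formulas in $k$ variables distinguish at
  most $2^k$ kinds of states. Hence
  $\AG\bigwedge_\mu\exists\Diamond\mu$, where $\mu$ ranges over the
  complete conjunctions of literals in $k+1$ variables, has no
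  satisfiable instance in $k$ variables. If $T=\varnothing$, a
  substitution with values in $k$ variables makes one of the $\mu$
  unsatisfiable.
\end{proof}

\section{Temporal depth in \CTLs\ and \CTL}
\label{sec:depth}

The \emph{depth} of a state or path formula is the greatest number of
nested temporal connectives in it. Logarithms are binary. Let
$\exp_0(x)=x$ and $\exp_{j+1}(x)=2^{\exp_j(x)}$, and let $\log^*n$ be
the least $j$ with $\exp_j(1)\geqslant n$.

We first show that one level of ``until'' increases the number of
independent formulas doubly exponentially. The idea is that a state
announces a binary word by starting a path that spells it. The states
of that path make announcements of their own, and three copies of the
alphabet keep these apart.

Let $\ell\geqslant1$, and let $k$ be least with
$2^k\geqslant6\ell+3$. The \emph{letters} of \emph{sort}
$j\in\mathbb{Z}_3$ are $[j,\#]$ and $[j,i,b]$, where
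$1\leqslant i\leqslant\ell$ and $b\in\{0,1\}$. We identify the letters
with distinct complete conjunctions of literals in $k$ variables. For
a letter $x$ of sort $j$ and a word $w\in\{0,1\}^\ell$, let
\[
\vt_{x,w}=\Bigl(x\vee\bigvee_{i=1}^{\ell}[j+1,i,w_i]\Bigr)\un[j+1,\#].
\]
A \emph{role} is a triple $(j,v,i)$ with $j\in\mathbb{Z}_3$,
$v\in\{0,1\}^\ell$, and $1\leqslant i\leqslant\ell+1$. An assignment
of roles to states is \emph{regular} if each successor of a state with
role $(j,v,i)$ has either the role $(j,v,i+1)$ or a role of the form
$(j+1,w,1)$. It determines a valuation: a state with role $(j,v,i)$
satisfies $[j,i,v_i]$ if $i\leqslant\ell$, and $[j,\#]$ otherwise.

\begin{lemma}
  \label{lem:roles}
  Under a regular assignment, a path from a state with letter $x$ of
  sort $j$ satisfies $\vt_{x,w}$ if, and only if, its next $\ell+1$
  states have the roles $(j+1,w,1),\ldots,(j+1,w,\ell+1)$.
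\end{lemma}

\begin{proof}
  The condition is clearly sufficient. Let the path satisfy
  $\vt_{x,w}$. Its first state does not satisfy $[j+1,\#]$, and no
  successor of that state has the letter $x$. So the second state has
  a role $(j+1,v,1)$. No letter of sort $j+2$ may occur before
  $[j+1,\#]$, so the path continues through the roles $(j+1,v,i)$ up
  to $i=\ell+1$. The letters $[j+1,i,v_i]$ must satisfy the left
  argument of $\vt_{x,w}$, whence $v=w$.
\end{proof}

\begin{lemma}
  \label{lem:shallow}
  One can compute, in time polynomial in $n$, a family of $n$
  independent single-variable \CTL-formulas of depth at most
  $\frac12\log^*n+O(1)$.
\end{lemma}

\begin{proof}
  The $2^\ell-1$ formulas $\bigvee_x(x\wedge\exists\vt_{x,w})$, for
  $w\ne0^\ell$, are independent. Indeed, given sets $X_w$ in a wide
  tree, put $X_{0^\ell}=\St$. Assign roles from the root, using on the
  successors of a state $s$ with role $(j,v,i)$ exactly the roles
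  $(j+1,w,1)$ with $s\in X_w$ and, if $i\leqslant\ell$, the role
  $(j,v,i+1)$. By Lemma~\ref{lem:roles}, the formula for $w$ defines
  $X_w$.

  Taking the least $\ell$ with $2^\ell>n$, we get $n$ independent
  formulas of depth $1$ and length $(\log n)^{O(1)}$ in
  $k\leqslant\log\log n+O(1)$ variables. Replace these variables,
  using Lemma~\ref{lem:compose}(i), by $k$ independent single-variable
  formulas constructed recursively. Below a fixed value of $n$, use
  the formulas of Theorem~\ref{thm:one}. For all large $j$, the
  inequality $n\leqslant2\exp_j(1)$ implies
  $k\leqslant2\exp_{j-2}(1)$. So there are at most
  $\frac12\log^*n+O(1)$ rounds, each adding $1$ to the depth. The
  length $\lambda(n)$ of the formulas satisfies
  $\lambda(n)\leqslant(\log n)^{O(1)}\lambda(k)$, and so is $O(n)$.
\end{proof}

For the converse, call two paths, possibly in different models,
\emph{$d$-equivalent} if they satisfy the same path formulas in $p$ of
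depth at most $d$. Let $t_d$ be the number of classes.

\begin{lemma}
  \label{lem:types}
  $t_d\leqslant\exp_{2d+O(1)}(1)$.
\end{lemma}

\begin{proof}
  Clearly, $t_0=2$. Let the \emph{summary} of a path $\pi$ consist of
  the $d$-class of $\pi[1,\infty]$ and the list of the $d$-classes of
  all $\pi[i,\infty]$, $i\geqslant0$, in the order of first
  occurrence. There are $u\leqslant t_d(t_d+1)^{t_d}$ summaries. The
  summary determines the truth values of $p$, $\nx\alpha$, and
  $\alpha\un\beta$, for $\alpha$ and $\beta$ of depth at most $d$. For
  the last of these, look at the first class in the list that
  satisfies $\neg\alpha\vee\beta$, if there is one.

  Every path formula of depth at most $d+1$ is built from such
  formulas by Boolean connectives and $\forall$. By induction on this
  construction, its truth value on $\pi$ is determined by the summary
  of $\pi$ and the set of summaries of all paths from the first state
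  of $\pi$. Thus $t_{d+1}\leqslant u2^u\leqslant\exp_2(t_d^2+c)$ for a
  constant $c$. The numbers $y_d=2(t_d^2+c)$ then satisfy
  $y_{d+1}\leqslant\exp_2(y_d)$, and the bound follows.
\end{proof}

\begin{theorem}
  \label{thm:depth}
  For each of \CTL\ and \CTLs, there is a constant $c$ such that:
  \begin{enumerate}
  \item[\rm(i)] the least depth of a faithful single-variable
    substitution for $p_1,\ldots,p_n$ differs from $\frac12\log^*n$ by
    at most $c$;
  \item[\rm(ii)] satisfiability of single-variable formulas $\vp$ of
    depth at most $\frac12\log^*|\vp|-c$ is decidable in polynomial
    time;
  \item[\rm(iii)] satisfiability of single-variable formulas $\vp$ of
    depth at most $\frac12\log^*|\vp|+c$ is {\rm EXPTIME}-complete for
    \CTL\ and {\rm 2EXPTIME}-complete for \CTLs.
  \end{enumerate}
\end{theorem}

\begin{proof}
  (i) The upper bound is Lemma~\ref{lem:shallow}. A faithful
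  substitution of depth $d$ sends the $2^n$ complete conjunctions of
  literals to pairwise inconsistent satisfiable formulas. So
  $t_d\geqslant2^n$, and Lemma~\ref{lem:types} gives the lower bound.

  (ii) It suffices to treat \CTLs. Let $\vp$ have depth $d$. Call two
  path formulas in $p$ \emph{similar} if they are equivalent, have the
  same depth, and are both state formulas or both not. Replacing a
  subformula by a similar one gives a similar formula. Formulas of
  depth at most $d$ fall into at most $m=2(d+1)2^{t_d}$ similarity
  classes. A shortest member of a class has no two similar subformulas
  on one branch of its syntax tree, so its length is $2^{O(m)}$.

  Process $\vp$ from the leaves to the root, replacing each subformula
  by a shortest similar one, found by exhaustive search. At the end,
  test the result for satisfiability. Equivalence of $\vt$ and $\vt'$
  is validity of $\forall(\vt\leftrightarrow\vt')$, which is decidable
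  in doubly exponential time~\cite{EJ99}. Each of the $O(|\vp|)$ steps
  handles formulas of length $2^{O(m)}$. By Lemma~\ref{lem:types}, it
  takes time at most $\exp_{2d+c'}(1)$, for a constant $c'$. This is
  less than $|\vp|$ when $2d+c'<\log^*|\vp|$.

  (iii) Only hardness needs proof. Satisfiability is EXPTIME-hard for
  \CTL~\cite{FL79}. It is 2EXPTIME-hard for $\CTL^+$, the fragment of
  \CTLs\ in which temporal connectives are applied to state formulas
  only~\cite{JL03}. Given a formula $\chi$ of either language, take a
  variable $q_\psi$ for each state subformula $\psi$. Let $\psi^\circ$
  be $\psi$ with its maximal proper state subformulas replaced by
  their variables. Then
  $q_\chi\wedge\AG\bigwedge_\psi(q_\psi\leftrightarrow\psi^\circ)$ is
  equisatisfiable with $\chi$ and has depth at most $2$. Replace its
  $n$ variables by the formulas of Lemma~\ref{lem:shallow}. The result
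  is an equisatisfiable single-variable formula of length at least $n$
  and depth at most $\frac12\log^*n+O(1)$.
\end{proof}

\section{Alternating-time temporal logics}
\label{sec:atl}

Fix a finite non-empty set $\Ag$ of agents, numbered from $1$. The
language of \ATLs\ has a quantifier $\coal{C}$, for each
$C\subseteq\Ag$, in place of $\forall$. The formulas of \ATL\ are
built by Boolean connectives and the operators $\coal{C}\nx$,
$\coal{C}\Box$, and $\coal{C}\,\mathcal{U}$.

A \emph{concurrent game model} has a set of states, a non-empty set of
actions for each agent at each state, a valuation, and a function
$\delta$ giving the next state $\delta(s,\alpha)$ for each state $s$
and each profile $\alpha$ of actions available at $s$. A
\emph{$C$-strategy} assigns actions for the agents in $C$ to each
finite history of states. Its \emph{outcomes} from $s$ are the paths
that can arise when these agents follow it. The formula $\coal{C}\vt$
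is true at $s$ if all outcomes from $s$ of some $C$-strategy satisfy
$\vt$~\cite{AHK02}.

The \emph{underlying frame} of the model has the transitions
$s\ar\delta(s,\alpha)$. Every frame underlies some model: let agent
$1$ choose the successor. Reading $\forall$ as $\coal{\varnothing}$
and $\exists$ as $\coal{\Ag}$, we regard \CTLs\ as a part of \ATLs,
and \CTL\ as a part of \ATL. Their formulas keep the meaning they have
on the underlying frame.

The counterpart of a wide tree is the \emph{expansion} of a model
$\Mo$ from a state $s_0$, which we define together with a map $f$ into
$\Mo$. Its states are finite sequences of profiles, and $f$ sends the
empty sequence to $s_0$. At a state $x$, an action of agent $a$ is a
pair $(\alpha_a,n_a)$, where $\alpha_a$ is an action of $a$ at $f(x)$
and $n_a\in\mathbb{N}$. We say that $a$ \emph{plays the number} $n_a$.
Playing a profile appends it to $x$, and $f$ sends the new sequence to
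$\delta(f(x),\alpha)$. The valuation is pulled back along $f$. The
underlying frame of an expansion is a wide tree. The next lemma is an
instance of invariance under alternating bisimulation~\cite{AHKV98}.

\begin{lemma}
  \label{lem:expansion}
  The states $x$ and $f(x)$ satisfy the same \ATLs-formulas.
\end{lemma}

\begin{proof}
  By induction on formulas, it suffices to find, for a $C$-strategy on
  either side, one on the other side each of whose outcomes
  corresponds under $f$ to an outcome of the first. A strategy in
  $\Mo$ is followed on the images of histories, with all numbers $0$.
  Given a strategy in the expansion, we define one in $\Mo$ by
  induction on the length of histories, choosing for each history that
  can arise a preimage that starts at $x$ and follows the given
  strategy. The coalition plays the first components of the actions
  prescribed for that preimage. For each possible next state, we
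  extend the preimage by one profile that contains the prescribed
  actions and leads to a preimage of that state.
\end{proof}

Call a family of \ATLs-formulas \emph{game-independent} if, on every
expansion, any finitely many of its members can be made to define
prescribed sets by a change of valuation. Lemma~\ref{lem:compose}
holds for this notion with the same proof. By
Lemma~\ref{lem:expansion}, so does Lemma~\ref{lem:faithful}.

\section{Faithful substitutions for \ATLs\ and \ATL}
\label{sec:atlres}

Independent families of \CTLs-formulas are game-independent, which
gives:

\begin{theorem}
  \label{thm:atlone}
  The substitution of Theorem~\ref{thm:one} is faithful for \ATLs\ and
  \ATL. Both logics have rank $1$.
\end{theorem}

Without ``next'', the analogy with branching time breaks down: a
second agent can take the place of the second variable.

\begin{theorem}
  \label{thm:atlfree}
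  The next-free fragments of \ATLs\ and \ATL\ have rank $2$ if
  $|\Ag|=1$, and rank $1$ if $|\Ag|\geqslant2$.
\end{theorem}

\begin{proof}
  With one agent, these fragments are next-free \CTLs\ and \CTL, and
  Theorem~\ref{thm:class} applies. Let $|\Ag|\geqslant2$. It suffices
  to find two game-independent next-free \ATL-formulas in $p$.

  We use four colours, $D_0$, $D_1$, $F_0$, and $F_1$. Each colour $c$
  has a \emph{good} exit $c^+$ and a \emph{bad} exit $c^-$:
  \[
  D_j^+=F_1,\qquad D_j^-=F_0,\qquad F_j^+=D_{1-j},\qquad F_j^-=F_{1-j}.
  \]
  The colours $c$, $c^+$, and $c^-$ are always distinct. With $p^1=p$
  and $p^0=\neg p$, put $\chi_{D_j}=\coal{\Ag}\Box p^j$ and
  $\chi_{F_j}=p^j\wedge\neg\chi_{D_j}$. For $i\in\{1,2\}$, let
  \[
  \gamma_i=\bigvee_c\bigl(\chi_c\wedge
  \coal{\{i\}}(\chi_c\un\chi_{c^+})\bigr).
  \]

  Let $X_1$ and $X_2$ be sets of states of an expansion. Colour the
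  root arbitrarily. If $s$ has colour $c$ and agents $1$ and $2$ play
  the numbers $n_1$ and $n_2$, give the resulting successor the colour
  \begin{itemize}
  \item $c$, if $c\in\{D_0,D_1\}$ and $n_1=n_2=2$;
  \item $c^+$, if $s\in X_i$ and $n_i=1$, for some $i\in\{1,2\}$;
  \item $c^-$, in all other cases.
  \end{itemize}
  Make $p$ true at the states of colours $D_1$ and $F_1$. A state of
  colour $D_j$ has a successor of the same colour, while $p$ changes
  along every transition from a state of colour $F_j$. Hence $\chi_c$
  defines the colour $c$.

  Let $s$ have colour $c$. If $s\in X_i$, then agent $i$ forces $c^+$
  in one step by playing $1$, so $\gamma_i$ is true at $s$. If
  $s\notin X_i$ and agent $3-i$ plays $0$, then the next colour is
  $c^-$, whatever $i$ does. Such an outcome refutes
  $\chi_c\un\chi_{c^+}$, so $\gamma_i$ is false at $s$.
\end{proof}

In \ATLs, a second agent also yields a third exponential per level of
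nesting. One agent names a set of words, and the other chooses the
word to be spelled.

\begin{lemma}
  \label{lem:atlshallow}
  If $|\Ag|\geqslant2$, one can compute, in time polynomial in $n$, a
  family of $n$ game-independent single-variable \ATLs-formulas of
  depth at most $\frac13\log^*n+O(1)$.
\end{lemma}

\begin{proof}
  We use the letters and roles of Section~\ref{sec:depth}. Let
  $\mathcal{W}$ consist of the graphs of all functions
  $\{0,1\}^{\ell-1}\to\{0,1\}$. These are $\exp_2(\ell-1)$ non-empty
  subsets of $\{0,1\}^\ell$, none of which contains another. Fix
  $W_0\in\mathcal{W}$. For the other $W\in\mathcal{W}$, let
  \[
  \beta_W=\bigvee_x\Bigl(x\wedge\coal{\{1\}}
  \bigvee_{w\in W}\vt_{x,w}\Bigr).
  \]
  Given sets $X_W$ in an expansion, let $X_{W_0}$ be the set of all
  states. Assign roles from the root as follows. At a state $s$ with
  role $(j,v,i)$, the \emph{options} are the sets $W$ with $s\in X_W$
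  and, if $i\leqslant\ell$, the option ``continue''. Through fixed
  surjections from $\mathbb{N}$, the number played by agent $1$
  selects an option and, if this option is a set $W$, the number
  played by agent $2$ selects a word $w\in W$. The successor gets the
  role $(j,v,i+1)$ after ``continue'', and $(j+1,w,1)$ otherwise. This
  assignment is regular.

  If $s\in X_W$, agent $1$ makes $\beta_W$ true by selecting $W$ and
  then continuing $\ell$ times. Conversely, by Lemma~\ref{lem:roles},
  a strategy witnessing $\beta_W$ at $s$ must begin by selecting a set
  $W'$ with $s\in X_{W'}$. Agent $2$ can select any $w'\in W'$, and
  the outcome can then satisfy $\vt_{x,w}$ only for $w=w'$. Hence
  $W'\subseteq W$, so $W'=W$ and $s\in X_W$. Thus the $\beta_W$ are
  game-independent.

  Taking the least $\ell$ with $\exp_2(\ell-1)>n$, we get $n$ such
  formulas, of depth $1$ and length $(\log n)^{O(1)}$, in
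  $k\leqslant\log\log\log n+O(1)$ variables. Now recurse as in
  Lemma~\ref{lem:shallow}. For large $j$, the inequality
  $n\leqslant2\exp_j(1)$ implies $k\leqslant2\exp_{j-3}(1)$.
\end{proof}

\begin{theorem}
  \label{thm:atldepth}
  Let $e=3$ for \ATLs\ with $|\Ag|\geqslant2$. Let $e=2$ for \ATLs\
  with $|\Ag|=1$ and for \ATL. Statements {\rm(i)--(iii)} of
  Theorem~\ref{thm:depth} hold for these logics, with $\frac1e$ in
  place of $\frac12$ and with $c$ depending on $\Ag$. In {\rm(iii)},
  the problem is {\rm EXPTIME}-complete for \ATL\ and
  {\rm 2EXPTIME}-complete for \ATLs.
\end{theorem}

\begin{proof}
  With one agent, \ATLs\ is \CTLs. For the other cases, we first prove
  the analogue of Lemma~\ref{lem:types}. Let $g$ be the number of
  coalitions.

  For \ATL, let $t_d$ count the classes of states under agreement on
  formulas in $p$ of depth at most $d$. Up to equivalence, there are
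  at most $2^{t_d}$ such formulas. So the formulas of depth at most
  $d+1$ are Boolean combinations of at most $1+3g4^{t_d}$ formulas,
  and $t_{d+1}\leqslant\exp_2(t_d^2+O(1))$.

  For \ATLs, define $t_d$, summaries, and $u$ as in
  Lemma~\ref{lem:types}. Say that $C$ \emph{enforces} a set $P$ of
  summaries at $s$ if all outcomes from $s$ of some $C$-strategy have
  summaries in $P$. Suppose that each coalition enforces the same sets
  at $s$ and at $s'$. Then paths from $s$ and $s'$ with equal
  summaries agree on all path formulas of depth at most $d+1$, by the
  same induction as before. In the step for $\coal{C}\vt$, take for
  $P$ the set of summaries of the outcomes of a witnessing strategy.
  Hence $t_{d+1}\leqslant u2^{g2^u}\leqslant\exp_3(t_d^2+O(1))$.

  In both cases, $t_d\leqslant\exp_{ed+O(1)}(1)$ follows as in
  Lemma~\ref{lem:types}. The proof of Theorem~\ref{thm:depth} now
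  applies, with Lemma~\ref{lem:shallow} for \ATL\ and
  Lemma~\ref{lem:atlshallow} for \ATLs. The decision procedures needed
  in (ii) and (iii) are those of~\cite{GD06} and~\cite{Schewe08}. For
  \ATL, the algorithm in (ii) uses the grammar of \ATL, and so handles
  state formulas only. The hard formulas in (iii) are the same as
  before, since every frame underlies a concurrent game model.
\end{proof}

\section{Discussion}
\label{sec:disc}

We have seen that relativisation and guards are not needed to reduce
\CTL, \CTLs, \ATL, or \ATLs\ to one variable. The proof of
Theorem~\ref{thm:one} uses only seriality, the operator $\AX$, and
invariance under bisimulation. The same substitution is therefore
faithful for the modal logic $\mathbf{KD}$ and for the modal
$\mu$-calculus over serial frames.

Rank is not determined by computational complexity. The logics \LTL\
and $\CTL(\{\AG\})$, the latter being the modal logic $\mathbf{S4}$,
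have PSPACE-complete single-variable fragments~\cite{DS02,Halpern95},
yet their ranks are infinite. Gorbunov and Rybakov~\cite{GR26} ask for
explicit structure-preserving embeddings of $\mathbf{S4}$ and related
logics into their single-variable fragments; for $\mathbf{S4}$, such
an embedding cannot be a substitution. Likewise, the lower bounds of
Section~\ref{sec:free} concern substitutions, and say nothing about
the complexity of the next-free single-variable fragments.

Our results on alternating time assume perfect recall and complete
information. An expansion records the history of the play, so the
proofs do not carry over to \ATLs\ with memoryless strategies or to
logics with incomplete information. We have not determined the ranks
of those logics or of all operator fragments of \ATL, nor the additive
constants in Theorems~\ref{thm:depth} and~\ref{thm:atldepth}.

\end{document}
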